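# The Statistical Cost of Learning Positions in Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm-based capacity bounds for Transformers usually treat positional information as fixed. When it is learned, the number of parameters grows linearly or quadratically with the context length $T$. This work determines what these parameters cost. Consider depth-$L$ softmax networks whose content-dependent scores lie in $[-B,B]$. With arbitrary, unbounded positional biases, and even with separate weights for every pair of positions, the sample complexity is at most $e^{2BL}\log(T)/\varepsilon^2$, up to a factor per layer that is polynomial in $B$, the weight norms and $\log(1/\varepsilon)$. For long contexts, a one-dimensional Transformer with shared weights and relative biases attains this bound. Bounded trainable positional embeddings are cheaper: they cost $e^{2B}$ at every depth, with no dependence on $T$. The analysis also gives a converse to sparse variable creation: under every input distribution, each of these networks is close to a function of about $e^{2BL}$ tokens.

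## 1 Introduction

A self-attention layer applies the same weights at every position, so its size is independent of the context length $T$. Edelman, Goel, Kakade and Zhang (2022) showed that bounded-norm Transformers have capacity $O(\log T)$ and can represent sparse functions of their inputs. They called this inductive bias *sparse variable creation*.

Many Transformers, however, have parameters attached to positions. Trainable embeddings add $Td$ of them, relative bias tables add up to $2T-1$ per head, and pairwise biases add $T^2$. The experiments of Edelman et al. use trainable embeddings, but their capacity bounds require fixed ones. They caution that training the embeddings could make the dependence on $T$ linear. This leads to the question: *how much of the bias toward sparse functions survives when every position has its own parameters?*

We show that the logarithmic dependence survives even if no weights are shared. The price appears in the range $[-B,B]$ of the content-dependent attention scores. With fixed positions and shared weights, capacity at a given depth is polynomial in $B$. With learned positions it is exponential, and we identify the exponent:

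| Positional parameters | Capacity for long contexts |
|---|---|
| Bounded embeddings | $e^{2B}$ |
| Relative or pairwise biases | $e^{2BL}\log T$ |
| Pairwise biases and untied weights | $e^{2BL}\log T$ |

Each entry is both an upper and a lower bound. We have suppressed factors $\mathrm{poly}(B,\text{norms})^L$ and the capacity of a single position-wise map. Thus a bias table lets the selectivity of successive layers multiply, whereas an embedding pays for it once.

The sparse constructions of Edelman et al. use scores of order $\log T$. In the regime $e^{2B}=T^\beta$ with $0<\beta\le1$, we find that embeddings have capacity $T^{\beta+o(1)}$ and pairwise biases have capacity $T^{\min(\beta L,\,1+\beta)+o(1)}$.

### 1.1 Related work

**Capacity bounds for Transformers.** Trauger and Tewari (2024) remove the dependence on $T$ under several choices of norm constraints. Li et al. (2026) and Sakai and Imaizumi (2026) give further refinements. These works cover weight matrices shared across positions. Yang, Srebro and Li (2026) obtain tight VC bounds for hard attention. Their bounds are linear in the number of parameters, which here is at least $T$.

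**Learned positional information.** The closest results are those of Back de Luca et al. (2025) and He and Xing (2026). The former treat deep networks whose attention depends only on position, which is our case $B=0$. Their bound grows with the norm of the positional query-key matrix, which our bound leaves unconstrained. The latter treat one-layer in-context regression with a Frobenius-bounded embedding matrix, assuming a bound on its effect on the predictor. The case $B=0$ also resembles networks with $\ell_1$-bounded incoming weights, whose capacity is logarithmic in the input dimension (Bartlett and Mendelson, 2002). Our subject is the interaction between learned positions and content-dependent scores.

**Sampling attention.** Hahn (2020) uses bounded scores to limit the influence of individual tokens. Sato, Yamada and Kashima (2022) approximate graph attention networks from $\tilde O(\varepsilon^{-2L})$ sampled nodes, and Bohbot et al. (2025) study the convergence of attention on sampled tokens. Our upper bounds use Maurey's sampling method (see Zhang, 2002) and multilevel Monte Carlo (Giles, 2008). Nearly quadratic cost for nested expectations of fixed depth was obtained by Syed and Wang (2023). We adapt these ideas to control description length, while paying only one factor of $e^{2B}$ per layer.

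## 2 Background and notation

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Pi$ be the projection onto it. Inputs $X=(x_1,\dots,x_T)$ come from a set $\mathcal X\subseteq\mathbb B^T$, by default all of $\mathbb B^T$. For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_{2,1}$ is the sum of the column norms. The symbols $c$ and $c_1$ denote absolute constants, and $\lesssim$ hides an absolute constant. We abbreviate
$$K:=e^{2B},\qquad \omega(\eta):=\eta^{-2}\log(e/\eta).$$

**Covering numbers.** Given $m$ inputs, an $\varepsilon$-cover of $\mathcal F$ is a subset of $\mathcal F$ that approximates every member within $\varepsilon$ on each input. We write $\mathcal N_\infty(\mathcal F;\varepsilon;m)$ for its smallest size, maximized over the inputs. We write $\mathcal N_2$ when root mean square error replaces maximum error.

**Generalization bounds.** We use the standard consequence of Dudley's integral and Rademacher complexity (Dudley, 1967; Bartlett and Mendelson, 2002).

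**Lemma 2.1.** *For a $[-1,1]$-valued class, a $1$-Lipschitz loss with values in $[0,2]$, and $\varepsilon\in(0,1]$, the following holds with probability at least $1-\delta$ over $m$ i.i.d. examples. Every $f\in\mathcal F$ has generalization error*
$$\lesssim\ \varepsilon+\int_\varepsilon^1\sqrt{\frac{\log\mathcal N_2(\mathcal F;\eta;m)}{m}}\,d\eta+\sqrt{\frac{\log(2/\delta)}m}.$$

**Shattering.** Let $\mathrm{fat}(\mathcal F)$ be the fat-shattering dimension at margin $1/2$. This is the largest number of inputs on which, for suitable thresholds, $\mathcal F$ realizes every sign pattern with margin $1/2$. The Gilbert–Varshamov bound gives
$$\mathrm{fat}(\mathcal F)\ge m\quad\Longrightarrow\quad \log\mathcal N_\infty(\mathcal F;\tfrac15;m)\ge\log\mathcal N_2(\mathcal F;\tfrac15;m)\ge m/8.\tag{1}$$
If $\mathcal F$ realizes every $\pm1$ pattern on $n$ inputs, then agnostic learning to small excess absolute loss $\varepsilon$ requires $\Omega(n/\varepsilon^2)$ examples (Anthony and Bartlett, 1999, Chapter 5).

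## 3 Abstractions of attention with learned positions

### 3.1 Untied attention networks

We follow the abstract attention head of Edelman et al., adding biases and dropping weight sharing.

**Definition 3.1 (Untied network).** Set $z^0_\tau=\phi_{\rm emb}(x_\tau)\in\mathbb B$. In layer $\ell\in[L]$, each of $H$ heads computes
$$\theta_{\tau t}=\mathsf{Score}(z^{\ell-1}_\tau,z^{\ell-1}_t)\in[-B,B],\qquad v_{\tau t}=\phi_{\rm in}(z_t^{\ell-1})\in\mathbb B,$$
$$a_{\tau t}=\frac{\exp(b_{\tau t}+\theta_{\tau t})}{\sum_{t'}\exp(b_{\tau t'}+\theta_{\tau t'})},\qquad y_\tau=\sum_t a_{\tau t}v_{\tau t}.$$
The layer outputs $z^\ell_\tau=\phi_{\rm out}(z_\tau^{\ell-1},y^{[1]}_\tau,\dots,y^{[H]}_\tau)\in\mathbb B$. In the last layer $\phi_{\rm out}$ takes values in $[-1,1]$, and the prediction is $f(X)=z^L_T$.

We call $\phi_{\rm emb},\mathsf{Score},\phi_{\rm in},\phi_{\rm out}$ *local maps*. Every occurrence of a local map may have its own parameters. The biases $b_{\tau t}\in\mathbb R\cup\{-\infty\}$ may depend on the layer and head, but not on $X$. Each row of biases must have a finite entry.

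Write $w_\tau=\mathsf{softmax}(b_{\tau,:})$ for the attention weights induced by position alone.

**Assumption 3.2.** There are $\Lambda,M\ge1$ and a nondecreasing sequence $C_n\ge1$ such that:

1. Every local map is $\Lambda$-Lipschitz on its product of unit balls, and takes values in the range stated above.
2. Each occurrence of a local map ranges over a fixed class with $\log\mathcal N_\infty(\cdot\,;\eta;n)\le C_n\,\omega(\eta)$ for all $\eta\in(0,1]$.
3. For each layer, head and position $\tau$, there is a fixed probability vector $\pi_\tau$ such that $w_\tau\le M\pi_\tau$ entrywise.

The third condition **always holds with $M=T$**, by taking $\pi_\tau$ uniform. It holds with $M=e^{2b_0}$ if all $|b_{\tau t}|\le b_0$, and with $M=1$ if the biases are fixed.

**Selectivity.** A class has *selectivity at most $\kappa$* if
$$\sum_{t:\,w_{\tau t}>0}a_{\tau t}^2/w_{\tau t}\le\kappa$$
for all its networks, layers, heads and positions, and all inputs in $\mathcal X$. This quantity is at least $1$, and measures how far content moves attention away from $w_\tau$. Since $a_{\tau t}\le Kw_{\tau t}$, **one may always take $\kappa=e^{2B}$**.

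### 3.2 Transformers

The single-head block of Edelman et al. is the case
$$\mathsf{Score}(z,z')=z^\top W_{QK}z',\quad \phi_{\rm in}(z)=W_V^\top z/B_2,\quad \phi_{\rm out}(z,y)=\Pi\big(W_C^\top\sigma(\Pi(B_2y))\big).$$
Here $\sigma$ is an entrywise $1$-Lipschitz activation with $\sigma(0)=0$. The embedding is $\phi_{\rm emb}(x_\tau)=\Pi(x_\tau+p_\tau)$, and the last layer ends with a linear readout of norm at most $1$. The $d\times d$ weight matrices satisfy
$$\|W_{QK}\|_2\le B,\qquad \|W_V\|_2,\|W_C\|_2\le B_2,\qquad \|W_{QK}\|_F,\|W_V\|_{2,1},\|W_C\|_{2,1}\le B_{2,1},$$
where $B_2\ge2$ and $B_{2,1}\ge\max(B,2)$. We consider four classes:

- $\mathcal F_{\rm emb}$ has shared weights, zero biases and arbitrary $p_\tau\in\mathbb B$.
- $\mathcal F_{\rm bias}$ has shared weights, $p_\tau=0$ and arbitrary biases.
- $\mathcal F_{\rm rel}\subseteq\mathcal F_{\rm bias}$ has biases that depend only on the layer and on $\tau-t$.
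- $\mathcal F_{\rm untied}\supseteq\mathcal F_{\rm bias}$ has separate weight matrices in every occurrence.

These classes satisfy Assumption 3.2 with
$$\Lambda=\max(\sqrt2B,B_2^2),\qquad C_n\lesssim B_{2,1}^2\log(2dnB_{2,1}),\tag{2}$$
with an additional term $d$ in $C_n$ when embeddings are trained (Appendix A.1). Definition 3.1 also accommodates residual connections and feedforward sublayers through $\phi_{\rm out}$, and rotary encodings through pair-specific score matrices.

## 4 Capacity bounds for learned positions

Throughout this section, $\mathcal F$ is a class of networks satisfying Assumption 3.2, and $\varepsilon\in(0,1]$. The proofs are in Appendix A.

### 4.1 Capacity of an untied network

**Theorem 4.1 (Untied capacity).** *Suppose $\mathcal F$ has selectivity at most $\kappa$, and let $\Gamma=c\,\kappa(B+1)H^3\Lambda^6$. Then*
$$\log\mathcal N_2(\mathcal F;\varepsilon;m)\le\Gamma^L\cdot\frac{C_m+\log M}{\varepsilon^2}\cdot\log^{2L+1}(e/\varepsilon).$$
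*The same bound, multiplied by $\log(em)$, holds for $\log\mathcal N_\infty$.*

By Lemma 2.1, the generalization error is $O(\varepsilon)$ once
$$m\ge\varepsilon^{-2}\Big(\Gamma^L(C_m+\log M)\log^{2L+3}(e/\varepsilon)+\log(2/\delta)\Big).\tag{3}$$
Taking $\kappa=e^{2B}$ and $M=T$ gives the bound announced in the introduction. If the biases are bounded or fixed, (3) does not involve $T$, although the network may have $T^2$ separate matrices in each layer.

The same proof shows that these networks are approximately sparse.

**Theorem 4.2 (Converse to sparse variable creation).** *Let $f$ be a network with $\Lambda$-Lipschitz local maps and selectivity at most $\kappa$. For every distribution on $\mathcal X$, there is a function $g$ of at most*
$$\Gamma^L\varepsilon^{-2}\log^{2L}(e/\varepsilon)$$
*fixed input positions such that $\mathbb E\,(f(X)-g(X))^2\le\varepsilon^2$.*

**Proof overview.** Covering a whole layer costs at least $T$, so we work backwards from the single output. Each attention average is estimated by sampling positions from $w_\tau$, which does not depend on the input. The relative variance is $O(\kappa)$, and each sampled position costs $\log M$ to specify.

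Two losses must be avoided. Evaluating every sample to full accuracy would cost $\varepsilon^{-2}$ per layer, so we combine many coarse samples with a few accurate corrections. Exponentiating a noisy score could cost further powers of $e^B$, so we first take a median of $O(B+1)$ estimates.

### 4.2 Capacity with trainable embeddings

When only the embeddings depend on position, the exponent does not grow with depth. In the next two statements, let
$$G=5H\Lambda^2,\qquad \eta=\varepsilon/(10G^L).$$

**Theorem 4.3 (Embedding capacity).** *Suppose all biases are zero, and all local maps other than $\phi_{\rm emb}$ are shared across positions. Let $k=\lceil cK\eta^{-2}\log(2LHmK/\eta)\rceil$. Then*
$$\log\mathcal N_\infty(\mathcal F;\varepsilon;m)\le\log2+(k+3HL)\,C_{mk^2}\,\omega(\eta).$$

Thus the linear growth anticipated by Edelman et al. does not occur at any fixed depth and norm bounds. Theorem 4.3 has the sharp exponential dependence on $B$, while Theorem 4.1 with $M=1$ has the better dependence on $\varepsilon$.

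**Proof overview.** All queries can use the same sample of positions. The network is therefore approximated by its restriction to a random context of length $k$, which has only $k$ embeddings.

### 4.3 Capacity for short contexts

When $e^{2BL}$ is large compared with $T$, the sampled computation revisits positions, and a different count is better.

**Proposition 4.4.** *With $k=\lceil cK\eta^{-2}\log(4m)\rceil$,*
$$\log\mathcal N_\infty(\mathcal F;\varepsilon;m)\le4LHTk\,\big(C_m\,\omega(\eta)+\log T\big).$$

## 5 Biased attention represents large sparse functions

We now show that small Transformers attain the exponents of Section 4. The proofs are in Appendix B.

**Setup.** In this section $\sigma$ is the identity, as in the constructions of Edelman et al. We use $d=H=1$, $W_V=1$, $W_C=2$ and $|W_{QK}|\le B$. The constructions embed in every larger dimension. A layer computes
$$z_\tau\leftarrow\Pi\Big(2\sum_ta_{\tau t}z_t\Big),\qquad\theta_{\tau t}=W_{QK}z_\tau z_t.\tag{4}$$
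A class *computes all $s$-disjunctions of $n$ variables* if, for every $s$-element set $I\subseteq[n]$, some member outputs $\max_{t\in I}x_t$ whenever $x_1,\dots,x_n\in\{\pm1\}$ and all remaining tokens are $+1$.

**Main representational results.**

**Theorem 5.1.** *Let $k$ be an integer with $2\le k\le\lceil e^{2B}/3\rceil$, and let $s=k^L$.*

1. *If $T\ge3s$, then $\mathcal F_{\rm bias}$ computes all $s$-disjunctions of $T-s$ variables, using networks of selectivity at most $k$. It realizes every $\pm1$ pattern on $s\lfloor\log_2(T/s-1)\rfloor$ inputs.*
2. *If $T>2s^L$, then $\mathcal F_{\rm rel}$ computes all $s$-disjunctions of $\lfloor(T-1)/s^{L-1}\rfloor$ variables. It realizes every $\pm1$ pattern on $s\lfloor\log_2((T-1)/s^L)\rfloor$ inputs.*

For $e^{2B}>3$ and sufficiently large $T$, every agnostic learner for either class therefore needs
$$\Omega\big((e^{2B}/3)^L\log(T)/\varepsilon^2\big)$$
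examples. This matches (3) in its dependence on $T$, in its exponential dependence on $B$, and, up to logarithms, in $\varepsilon$. The same disjunctions show that Theorem 4.2 needs at least $s/2$ positions at constant accuracy.

**Proposition 5.2.** *If $n=\lfloor\min(e^{2B}/6,\,T-1)\rfloor\ge4$, then $\mathrm{fat}(\mathcal F_{\rm emb})\ge n$ at every depth.*

**Theorem 5.3 (Logarithmic scores).** *Fix $L$ and $\beta\in(0,1]$. Let $B=\frac\beta2\log T$, and suppose $d,B_2,B_{2,1}\le T^{o(1)}$. Then*
$$\mathrm{fat}(\mathcal F_{\rm emb})=T^{\beta+o(1)},$$
*while $\mathrm{fat}(\mathcal F_{\rm bias})$ and $\mathrm{fat}(\mathcal F_{\rm untied})$ both equal $T^{\min(\beta L,\,1+\beta)+o(1)}$.*

**Proof ideas.** A bias row selects $k$ positions, and the content scores let one positive token outweigh the other $k-1$. This is an OR gate, and $L$ layers form a tree with $k^L$ leaves. With relative biases, different gates can still be wired independently, because the start of the sequence hides large offsets from early positions.

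**The role of softmax.** The general analysis of Edelman et al. only assumes that the absolute entries of the normalization function's Jacobian have bounded sum. Softmax satisfies this with constant $2$. That assumption cannot yield our upper bounds, and at that level of generality their caution is justified.

**Proposition 5.4.** *For $T\ge3$, there is a smooth $\mathsf{Norm}:\mathbb R^T\to\Delta^{T-1}$ with $\|J\,\mathsf{Norm}\|_{1,1}\le2$ such that, with $\mathsf{Norm}$ replacing softmax and $L=d=B=1$, one has $\mathrm{fat}(\mathcal F_{\rm emb})\ge T-2$.*

## 6 Conclusion and future work

Softmax networks with bounded content scores have logarithmic capacity in the context length without any weight sharing. Learning positions instead changes the dependence on the score range, to $e^{2B}$ for embeddings and $e^{2BL}$ for biases.

We have not matched the polynomial factors in each layer, or found the exponent for relative biases when $B\asymp\log T$. The bounds are also worst-case, and $e^{2B}$ can be very large in trained models. Since Theorem 4.1 depends only polynomially on $B$ once $\kappa$ is given, it would be useful to measure the selectivity of trained heads and to study it as a regularizer.

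## A Proofs of capacity bounds

### A.1 Useful lemmas

**Verification of (2).** We use two known bounds, for $n$ inputs of norm at most $1$, $R\ge1$ and $\eta\le1$.

- Linear functionals of norm at most $R$ have $\log\mathcal N_\infty\lesssim R^2\eta^{-2}\log(2nR/\eta)$ (Zhang, 2002, Theorem 4).
- Maps $z\mapsto W^\top z$ with $\|W\|_{2,1}\le R$ have $\log\mathcal N_\infty\lesssim R^2\eta^{-2}\log(2dnR/\eta)$ (Edelman et al., 2022, Lemma 4.6 and its proof).

Centers can be moved into any given subclass by doubling the radius. The first bound handles the readout and the score, which is linear in $z\otimes z'$. The second handles $W_V$ and $W_C$. In the last layer, we cover $W_C$ and then cover the readout for each center. A net of $\mathbb B$ of size $(3/\eta)^d$ handles $p_\tau$. The Lipschitz bounds follow from the spectral norm bounds.

For the next two lemmas, fix one row of one head and drop $\tau$. Put
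$$u_t=e^{\theta_t}(1,v_t),\qquad D=\sum_tw_te^{\theta_t},\qquad U=\sum_tw_tu_t=D\,(1,y).$$
Then
$$e^{\theta_t}\le KD,\qquad\sum_tw_te^{2\theta_t}=D^2\sum_{t:\,w_t>0}a_t^2/w_t\le\min(\kappa,K)D^2.\tag{5}$$
For $\hat U=(\hat D,\hat N)$, define $\Psi(\hat U)=\Pi(\hat N/\hat D)$ if $\hat D>0$, and $\Psi(\hat U)=0$ otherwise.

**Lemma A.1 (Ratios).** $\|\Psi(\hat U)-y\|\le4\|\hat U-U\|/D$.

*Proof.* If $\|\hat U-U\|\ge D/2$, the right side is at least $2$. Otherwise $\hat D\ge D/2$, and
$$\Big\|\frac{\hat N}{\hat D}-y\Big\|=\frac{\|(\hat N-Dy)-(\hat D-D)y\|}{\hat D}\le\frac{2\sqrt2\,\|\hat U-U\|}{D}.$$
Projection does not increase the distance to $y\in\mathbb B$. ∎

**Lemma A.2 (Sampling a row).** *Let $t_1,\dots,t_k$ be indices, at most two fixed and the others i.i.d. from $w$. Let $\bar y=\sum_ie^{\theta_{t_i}}v_{t_i}/\sum_ie^{\theta_{t_i}}$. If $\eta,\delta\in(0,1]$ and $k\ge c_1K\eta^{-2}\log(2/\delta)$, then $\Pr[\|\bar y-y\|>\eta]\le\delta$.*

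*Proof.* Let $\xi_t=(u_t-U)/D$. By (5), $\|\xi_t\|\le3K$. For $t\sim w$, this vector has mean zero and second moment at most $2K$. For large $c_1$, the fixed indices contribute at most $6K\le k\eta/8$ to $\|\sum_i\xi_{t_i}\|$.

We apply Bernstein's inequality in Hilbert space (Pinelis, 1994, Theorem 3.4). For independent centered vectors with norms at most $b$ and total second moment at most $V$, the sum has norm at least $r$ with probability at most $2\exp(-r^2/(2V+2br/3))$. Hence the random indices contribute more than $k\eta/8$ with probability at most $2\exp(-k\eta^2/(272K))\le\delta$. Now apply Lemma A.1 to $\hat U=k^{-1}\sum_iu_{t_i}$. ∎

**Lemma A.3 (Medians).** *Let $\hat\theta$ be the median of an odd number $r$ of independent estimates of $\theta$, each with mean squared error at most $\eta^2$. Then, for $x>0$,*
$$\Pr[|\hat\theta-\theta|>x]\le(2\eta/x)^r.\tag{6}$$
*If also $\theta$ and the estimates lie in $[-B,B]$, $\eta\le1/12$ and $r\ge4B+3$, then $\mathbb E(e^{\hat\theta-\theta}-1)^2\le52\eta^2$.*

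*Proof.* We may assume $x\ge\eta$. If the median errs by more than $x$, so do at least $r/2$ estimates. This has probability at most $2^r(\eta^2/x^2)^{r/2}$, proving (6).

Let $Y=|\hat\theta-\theta|$. Integrating (6) above $2\eta$ gives $\mathbb EY^2\le4\eta^2+8\eta^2/(r-2)\le12\eta^2$. The quantity $|e^{\hat\theta-\theta}-1|$ is at most $2Y$ when $Y\le1$, and is always at most $e^{2B}$. Its second moment is therefore at most
$$48\eta^2+e^{4B}(2\eta)^r\le48\eta^2+4\eta^2e^{4B}6^{-(r-2)}\le52\eta^2.\qquad∎$$

**Lemma A.4 (Stability).** *Change each input of a layer by at most $\Delta$, within $\mathbb B$. Then replace each local map by a member of its class that is within $\eta$ on the new arguments. Each output changes by at most $G(\Delta+\eta)$, where $G=5H\Lambda^2$.*

*Proof.* Scores change by at most $\sqrt2\Lambda\Delta+\eta$, and values by at most $\Lambda\Delta+\eta$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$ (Edelman et al., 2022, Corollary A.7). So each head output changes by at most $4\Lambda(\Delta+\eta)$. The layer output changes by at most $\Lambda\Delta+4H\Lambda^2(\Delta+\eta)+\eta\le G(\Delta+\eta)$. ∎

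### A.2 Random sketches

Fix $m$ inputs and $\alpha\in(0,1]$. Put
$$\gamma=2+\alpha,\qquad A=C_m/\alpha+\log M.$$
Functions are restricted to these inputs, and all random functions below have finitely many realizations.

An *$\varepsilon$-sketch* of $g$ is a random function $\hat g$ with $\mathbb E\|\hat g(X)-g(X)\|^2\le\varepsilon^2$ for each input $X$. A random function has *size $q$* relative to a *reference distribution* $\rho$ if:

- each realization is determined by the tokens in some set of at most $q$ positions; and
- $\Pr[\hat g=h]\le e^{Aq}\rho(h)$ for every function $h$.

The sketches will depend on the network being approximated. Their reference distributions will not.

**Lemma A.5 (Rules for size).**

1. *A fixed pointwise function of independent random functions of sizes $q_i$ has size $\sum_iq_i$.*
2. *If each $\hat g_t$ has size $q$, and $t\sim w\le M\pi$ is drawn independently, then $\hat g_t$ has size $q+1$.*
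3. *If $\hat g$ has size $q$, $\phi$ is a local map and $\eta\le1$, there is a random function of size $q+\eta^{-\gamma}$ that is always within $\eta$ of $\phi\circ\hat g$ on every input. It takes values in the range prescribed for $\phi$.*

*The new references do not depend on $w$ or on the choice of $\phi$ within its class.*

*Proof.* For (1), take the image of the product of the references under the fixed function. For (2), take $\sum_t\pi_t\rho_t$ and use $M\le e^A$.

For (3), consider each $h$ in the support of $\rho$. Fix an $\eta$-cover $\mathcal C_h$ of the local class on the $m$ values of $h$. When $\hat g=h$, output $\hat\phi\circ h$, where $\hat\phi\in\mathcal C_h$ approximates $\phi$. The new reference draws $h\sim\rho$ and composes it with a uniform member of $\mathcal C_h$. Since $\log(e/\eta)\le\eta^{-\alpha}/\alpha$, we have $\log|\mathcal C_h|\le A\eta^{-\gamma}$. No further tokens are read. ∎

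**Lemma A.6.** *For every $\ell$, $\tau$ and $\varepsilon\in(0,1]$, the function $z_\tau^\ell$ has an $\varepsilon$-sketch of size $Q_\ell\varepsilon^{-\gamma}$, with values in the unit ball and a reference independent of the network. Here $Q_0=2$ and*
$$Q_\ell=c\,\kappa(B+1)H^3\Lambda^6\alpha^{-2}\,Q_{\ell-1}.$$

*Proof.* The fixed function $X\mapsto x_\tau$ has size $1$, so rule 3 gives the case $\ell=0$. Assume the claim for $\ell-1$, write $Q=Q_{\ell-1}$, and fix $\tau$ and a head. Every use of a sketch below is an independent copy. All errors are root mean square errors at a fixed input.

*Step 1: scores and values.* For $\eta\le1$, take $\eta/(4\Lambda)$-sketches of the arguments of the local map, and apply rule 3 with accuracy $\eta/2$. This gives $\eta$-sketches of $\theta_t$ and $v_t$, with values in $[-B,B]$ and $\mathbb B$. Their sizes are $\lesssim\Lambda^3Q\eta^{-\gamma}$.

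*Step 2: exponentials.* For $j\ge0$, put $\eta=2^{-j}/12$. Let $r$ be the least odd integer at least $4B+3$. Let $\hat\theta$ be the median of $r$ copies of the $\eta$-sketch of $\theta_t$, and let $\hat v$ be an $\eta$-sketch of $v_t$. Set $\hat u_{t,j}=e^{\hat\theta}(1,\hat v)$. Then
$$\|\hat u_{t,j}-u_t\|\le e^{\theta_t}\big(\sqrt2\,|e^{\hat\theta-\theta_t}-1|+\|\hat v-v_t\|\big).$$
By Lemma A.3 and $\sqrt{104}+1<12$,
$$\big(\mathbb E\|\hat u_{t,j}-u_t\|^2\big)^{1/2}\le2^{-j}e^{\theta_t}.\tag{7}$$
The size of $\hat u_{t,j}$ is $\lesssim(B+1)\Lambda^3Q\,2^{j\gamma}$.

*Step 3: the attention average.* Put $\hat u_{t,-1}=0$. Define $\xi_j$ by drawing $t\sim w$ and returning $\hat u_{t,j}-\hat u_{t,j-1}$. By (7) and (5),
$$\mathbb E\|\xi_j\|^2\le9\cdot4^{-j}\sum_tw_te^{2\theta_t}\le9\cdot4^{-j}\kappa D^2.$$
For $j=0$ this uses $\|u_t\|\le\sqrt2e^{\theta_t}$.

Let $J$ be the least integer with $2^{-J}\le\varepsilon/8$. Using independent copies $\xi_{j,i}$ of $\xi_j$, set
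$$n_j=\Big\lceil\frac{12\kappa}{\alpha}\,2^{(2+\alpha/2)(J-j)}\Big\rceil,\qquad\hat U=\sum_{j=0}^J\frac1{n_j}\sum_{i=1}^{n_j}\xi_{j,i}.$$
The means telescope to $\mathbb E\hat U=\sum_tw_t\,\mathbb E\hat u_{t,J}$. Thus $\|\mathbb E\hat U-U\|\le2^{-J}D$ by (7). Since $\sum_{i\ge0}2^{-\alpha i/2}\le4/\alpha$,
$$\mathbb E\|\hat U-\mathbb E\hat U\|^2\le\sum_{j=0}^J\frac{9\cdot4^{-j}\kappa D^2}{n_j}\le\frac{3\alpha}4\,4^{-J}D^2\sum_{j=0}^J2^{-\alpha(J-j)/2}\le3\cdot4^{-J}D^2.$$
So $\hat U$ has error at most $2^{1-J}D$. By Lemma A.1, $\Psi(\hat U)$ is an $\varepsilon$-sketch of $y$.

To bound its size, note that
$$\sum_{j=0}^Jn_j2^{j\gamma}\le\frac{13\kappa}\alpha\,2^{J\gamma}\sum_{j=0}^J2^{-\alpha(J-j)/2}\le\frac{52\kappa}{\alpha^2}\Big(\frac{16}\varepsilon\Big)^\gamma.$$
Rules 1 and 2 then give size $\lesssim\kappa\alpha^{-2}(B+1)\Lambda^3Q\,\varepsilon^{-\gamma}$.

*Step 4: the output map.* Sketch $z_\tau^{\ell-1}$ and the $H$ head outputs to accuracy $\varepsilon/(2\Lambda\sqrt{H+1})$. Apply rule 3 to $\phi_{\rm out}$ with accuracy $\varepsilon/2$. The error is at most $\varepsilon$. As $\gamma\le3$, the size bound from Step 3 grows by a factor $\lesssim H^3\Lambda^3$.

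The accuracies, sample counts and pointwise operations used here are the same for every network in the class. By Lemma A.5, so is the reference. ∎

### A.3 Covering number upper bounds

We repeatedly use the fact that a maximal set of functions at pairwise distance greater than $\varepsilon$ is an $\varepsilon$-cover.

**Proof of Theorem 4.1.** Take $\alpha=1/\log(e/\varepsilon)$, so that $\varepsilon^{-\alpha}\le e$. By Lemma A.6, every $f\in\mathcal F$ has an $\varepsilon$-sketch of size $q$ relative to one common reference $\rho$. After enlarging the constant in $\Gamma$, we may take
$$q=\Gamma^L\varepsilon^{-2}\log^{2L}(e/\varepsilon),\qquad A\le(C_m+\log M)\log(e/\varepsilon).$$

By Markov's inequality, the sketch lies within empirical root mean square distance $2\varepsilon$ of $f$ with probability at least $3/4$. This ball therefore has $\rho$-measure at least $\frac34e^{-Aq}$. Balls whose centers are more than $4\varepsilon$ apart are disjoint, so
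$$\mathcal N_2(\mathcal F;4\varepsilon;m)\le\tfrac43e^{Aq}.$$

Next take the median of $r$ sketches, where $r$ is the least odd integer at least $\log_2(2m)$. It has size $rq$. By (6), it is within $4\varepsilon$ of $f$ on all $m$ inputs with probability at least $1/2$. The same argument gives $\mathcal N_\infty(\mathcal F;8\varepsilon;m)\le2e^{Arq}$. Rescaling $\varepsilon$ and enlarging the constant in $\Gamma$ proves both bounds. ∎

**Proof of Theorem 4.2.** Run the construction for the single network $f$, with singleton local classes and $\pi=w$. Rule 3 now uses the local map itself, so the sketch is valid on all of $\mathcal X$. Each realization reads at most $q$ positions. Averaging the error bound over $X$ shows that some realization has mean squared error at most $\varepsilon^2$. ∎

**Proof of Theorem 4.3.** Fix $m$ inputs. Draw $t_1,\dots,t_{k-1}$ independently and uniformly from $[T]$, and set $t_k=T$. For $f\in\mathcal F$, let $\tilde f$ apply the layers of $f$ to the short sequence $(z^0_{t_1},\dots,z^0_{t_k})$.

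*The short network approximates the long one.* Consider an input, a layer, a head and an index $i\in[k]$. Condition on $t_i$, and apply Lemma A.2 to row $t_i$ with the activations of the original network. Take $\delta=1/(2LHkm)$. Our choice of $k$ satisfies the hypothesis of the lemma when $c$ is large. With probability at least $1/2$, all these sampled averages are accurate to $\eta$.

On this event, a short layer applied to the original activations has error at most $\Lambda\sqrt H\eta\le G\eta$. By Lemma A.4, the largest activation error obeys $\Delta_\ell\le G(\Delta_{\ell-1}+\eta)$, with $\Delta_0=0$. Hence $|f-\tilde f|\le2G^L\eta$ on all $m$ inputs.

*Covering the short networks.* Fix the indices. Cover each of the $k$ embeddings at radius $\eta$. Then cover the shared local maps in order of evaluation, on the arguments determined by the centers already chosen. There are at most $3HL$ such maps, each evaluated on at most $mk^2$ arguments. This produces a set $\mathcal C$ with
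$$\log|\mathcal C|\le(k+3HL)\,C_{mk^2}\,\omega(\eta).$$
By Lemma A.4, every $\tilde f$ is within $3G^L\eta$ of a member of $\mathcal C$.

*Choosing the indices.* Let $\mathcal P\subseteq\mathcal F$ be a finite set with pairwise maximum distance greater than $\varepsilon$. By averaging, some choice of indices is successful for at least half of $\mathcal P$. These functions lie within $5G^L\eta=\varepsilon/2$ of members of $\mathcal C$, which must be distinct. Thus $|\mathcal P|\le2|\mathcal C|$. ∎

**Proof of Proposition 4.4.** Fix $m$ inputs, and cover all $T$ embeddings at radius $\eta$. Suppose approximate inputs to a layer have been specified, with error at most $\Delta$.

For each row of each head, apply Lemma A.2 to these approximate inputs with $\delta=1/(2m)$. It gives a list of $k$ positions whose sampled average is accurate to $\eta$ on all $m$ examples. Replace $w_\tau$ by the empirical distribution of this list. The layer outputs change by at most $G\eta$, and there are at most $T^{THk}$ choices of lists.

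At most $T(2Hk+1)$ local maps remain in use, each evaluated on $m$ arguments. Cover them at radius $\eta$, in order of evaluation. By Lemma A.4, the new error is at most $G(\Delta+2\eta)$.

After $L$ layers, the error is at most $5G^L\eta=\varepsilon/2$. The logarithm of the number of choices is at most
$$LTHk\log T+\big(T+LT(2Hk+1)\big)C_m\,\omega(\eta).$$
Moving the centers into $\mathcal F$ doubles the radius and proves the claim. ∎

## B Sparse function representation via learned positions

### B.1 Useful lemmas

**Lemma B.1 (Gates).** *In (4), let $W_{QK}=B$ and $2\le k\le\lceil K/3\rceil$. Suppose $w_\tau$ is uniform on a nonempty set $S$ of at most $k$ positions, each holding $\pm1$. The output at $\tau$ is $\max_{t\in S}z_t$ if $z_\tau=1$, and $\min_{t\in S}z_t$ if $z_\tau=-1$. The same holds for all $w_\tau$ sufficiently close to this distribution, whatever values in $[-1,1]$ the other positions hold.*

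*Proof.* Let $z_\tau=1$. If every entry in $S$ is $-1$, the attention average is $-1$. Otherwise it is at least
$$\frac{K-(k-1)}{K+(k-1)}>\frac12,$$
because $k-1<K/3$. Doubling and clipping gives the maximum. Negating all entries gives the case $z_\tau=-1$. In every case the average has absolute value strictly above $1/2$, so clipping absorbs a small change in $w_\tau$. ∎

A position holding $+1$ keeps that value if it attends only to positions holding $+1$.

The next observation is classical (Littlestone, 1988).

**Lemma B.2.** *The $s$-disjunctions of $n\ge s$ variables realize every pattern on $s\lfloor\log_2(n/s)\rfloor$ inputs.*

*Proof.* Let $q=\lfloor\log_2(n/s)\rfloor$, and form $s$ disjoint blocks of variables indexed by $\{0,1\}^q$. Input $(i,j)$ is positive exactly on the variables of block $i$ whose index has $j$th bit $1$. Choosing one variable from each block specifies the $sq$ labels freely. ∎

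### B.2 Proofs

**Proof of Theorem 5.1.** Write the disjunction as a complete $k$-ary tree. Its leaves are the selected variables, and level $\ell$ has $g_\ell=k^{L-\ell}$ gates. In both parts, the shattering statement follows from the representation and Lemma B.2.

*Pairwise biases.* There are fewer than $s$ gates. Assign them to distinct positions among the last $s$, with the root at $T$. In layer $\ell$, each gate of level $\ell$ has bias $0$ on its children and $-\infty$ elsewhere. Every other position attends to itself.

A gate therefore holds $+1$ until its own layer, where Lemma B.1 gives the required value. Every $w_\tau$ is uniform on at most $k$ positions, so the selectivity is at most $k$.

*Relative biases.* Let $N_0=\lfloor(T-1)/s^{L-1}\rfloor$, and let $N_\ell=(g_\ell+2)N_{\ell-1}$ for $1\le\ell<L$. Since $g_\ell+2\le s$ for these $\ell$, we have $N_{L-1}<T$.

We maintain the following invariant after each layer $\ell<L$: the nodes of level $\ell$ have their correct values at positions in $[N_\ell]$, and every position beyond $N_\ell$ holds $+1$. It holds for $\ell=0$.

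For layer $\ell<L$, write $N=N_{\ell-1}$. Place gate $i\in[g_\ell]$ at $\tau_i=(i+1)N$, which currently holds $+1$. For a large $R$, define the relative bias by $b(0)=0$ and
$$b(\tau_i-t)=iR\quad\text{for each child position }t\text{ of gate }i.$$
All other offsets receive $-\infty$. The offsets assigned to gate $i$ lie in $[iN,(i+1)N-1]$, so these assignments do not conflict.

At position $\tau_i$, the largest available offset is $(i+1)N-1$. The offsets of later gates are therefore unavailable. Those of earlier gates, and offset $0$, have bias at most $(i-1)R$. As $R\to\infty$, $w_{\tau_i}$ tends to the uniform distribution on the children of gate $i$. Lemma B.1 gives the exact gate value for large $R$.

A position beyond $N_\ell$ uses only offsets below $(g_\ell+1)N$. It attends only to positions beyond $N$, and so keeps the value $+1$. This proves the invariant.

In layer $L$, place the root at $T$. Set $b(T-t)=R$ for its child positions $t$, set $b(0)=0$, and give all other offsets $-\infty$. Lemma B.1 completes the construction. ∎

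**Sharpness of Theorem 4.2.** Take one of these disjunctions. With probability $1/2$, let all its variables be $-1$. Otherwise, flip one of its $s$ relevant variables, chosen uniformly. A function of at most $s/2$ positions takes a common value $a$ on the all-negative input and on at least half of the flipped inputs. Its mean squared error is at least $\frac12(a+1)^2+\frac14(a-1)^2\ge\frac23$.

**Proof of Proposition 5.2.** Choose $n$ disjoint blocks in $[T-1]$, each of size $g=\lfloor(T-1)/n\rfloor\ge(T-1)/(2n)$. Input $i$ is $+1$ on block $i$ and $-1$ elsewhere. On each block choose a constant embedding, either $0$ or $-1$, and use $0$ outside the blocks. Set $W_{QK}=-B$ in the first layer and $W_{QK}=0$ afterwards.

On input $i$, every position outside block $i$ has $z^0=-1$. If block $i$ has embedding $-1$, all activations start nonpositive and remain so. The output is then at most $0$.

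If block $i$ has embedding $0$, its positions hold $+1$. A query outside the block gives them total weight proportional to $gK\ge3(T-1)$, against $T-g$ for the negative tokens. Its average is at least $1/2$, so its output is $1$. This includes position $T$. If there is a second layer, its uniform average is at least $1-2/n\ge1/2$, and all positions hold $1$ from then on.

The $n$ inputs are thus shattered with threshold $1/2$ and margin $1/2$. ∎

**Proof of Theorem 5.3.** *Upper bounds.* Here $K=T^\beta$, $\Lambda\le T^{o(1)}$ and $C_n\le T^{o(1)}\log(en)$. At $\varepsilon=1/5$, Theorem 4.1 and Proposition 4.4 give
$$\log\mathcal N_\infty(\mathcal F_{\rm untied};\tfrac15;m)\le T^{\min(\beta L,\,1+\beta)+o(1)}\log^2(em).$$
Theorem 4.3 gives $T^{\beta+o(1)}\log^2(em)$ for $\mathcal F_{\rm emb}$. The upper bounds follow from (1).

*Lower bounds.* Proposition 5.2 handles embeddings. For $\mathcal F_{\rm bias}$ with $L=1$, apply Theorem 5.1 with $k=\lceil T^\beta/4\rceil$. For $L\ge2$, take
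$$k=\lceil T^\beta/3\rceil,\qquad n=\min(k^{L-1},\lfloor T/4\rfloor).$$
Reserve $n$ *row* positions, $k-1$ *column* positions, and one dummy position holding $-1$. Also reserve positions holding $+1$ for an OR tree over the rows, with depth $L-1$, fan-in at most $k$, and root at $T$. This tree needs $\sum_{i=1}^{L-1}\lceil n/k^i\rceil\le n+L$ gates. Everything fits, since $2n+k+L\le T$ for large $T$.

Input $(i,j)$ has $+1$ at row $i$ and column $j$, and $-1$ at the other rows and columns. Choose any set $S_i$ of columns for each row $i$. In the first layer, let $w_i$ be uniform on $S_i$ together with the dummy. All other positions attend to themselves.

By Lemma B.1, row $i$ outputs $+1$ if $j\in S_i$ and $-1$ otherwise. Every other row has query $-1$ and attends to the dummy, so it outputs $-1$. The remaining layers compute the OR of the rows, as in Theorem 5.1.

The choices of the $S_i$ thus realize every pattern on $n(k-1)=T^{\min(\beta L,\,1+\beta)+o(1)}$ inputs. The inclusion $\mathcal F_{\rm bias}\subseteq\mathcal F_{\rm untied}$ finishes the proof. ∎

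**Proof of Proposition 5.4.** Let $R=5\log T$, and define
$$\mu(\theta)=\frac1R\log\sum_{1<t<T}e^{R\theta_t},\qquad\lambda=\frac1{1+e^{2-4\mu(\theta)}},\qquad\mathsf{Norm}(\theta)=(1-\lambda)e_1+\lambda e_T.$$
Since $\|\nabla\mu\|_1=1$, the absolute entries of the Jacobian sum to $8\lambda(1-\lambda)\le2$. Also, $0\le\mu(\theta)-\max_{1<t<T}\theta_t\le1/5$.

For $1<i<T$, let input $i$ be $+1$ at positions $i$ and $T$, and $-1$ elsewhere. Take $W_{QK}=1$ and $p_1=p_T=0$, and choose the remaining $p_t\in\{0,-1\}$ freely.

On input $i$, the largest score from query $T$ to an interior position is $1+p_i$. The attention average is $2\lambda-1=\tanh(2\mu-1)$. If $p_i=0$, this is at least $\tanh1>1/2$. If $p_i=-1$, it is at most $-\tanh(3/5)<-1/2$. The output is therefore $1+2p_i$, and all $T-2$ labels can be chosen freely. ∎
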